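\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\paraheader}[1]{\smallskip\noindent{\sffamily\bfseries #1}}
\newcommand{\AP}{\mathsf{AP}_0}
\newcommand{\AEx}{\mathsf{AE}_0}
\newcommand{\Lff}{L_{\mathsf{ff}}}
\newcommand{\Lam}{L_{\mathsf{am}}}
\newcommand{\PFF}{\Pi^{\mathsf{LP}}_{\mathsf{ff}}}
\newcommand{\PMGR}{\Pi^{\mathsf{MGR}}_{\mathsf{am}}}
\newcommand{\PLP}{\Pi^{\mathsf{LP}}_{\mathsf{am}}}

\title{\sffamily\bfseries Break-Even Liquidity:\\
A Short Proof of the am-AMM Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction-managed automated market maker (am-AMM) rents out the right to set
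and collect its swap fee. Adams, Moallemi, Reynolds, and Robinson showed that
it has a zero-profit equilibrium with more liquidity than any fixed-fee pool
subject to the same fee cap. Their model assumes that noise trading per unit
of pool value falls as liquidity grows, that arbitrage scales with pool value,
and that the auction winner recovers part of the arbitrage. We give a short
proof of their theorem under the same assumptions. Every fee has a liquidity
level at which the pool breaks even, and the equilibrium is the largest of
these levels. This one observation yields existence, the equilibrium fee, and
the comparison with fixed fees. It also shows that the equilibrium rent and
liquidity are unique.
\end{abstract}

\section{Introduction}

An automated market maker (AMM) earns fees from noise traders and loses money
to arbitrageurs. The balance between the two decides how much capital its
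liquidity providers (LPs) will supply. \citet{amamm} proposed the
auction-managed AMM (am-AMM), in which the LPs receive rent from a manager who
chooses the fee. Their main theorem concerns a constant product pool with
satiating noise trader demand and arbitrage proportional to pool value, where
the manager recovers some arbitrage at every positive fee. It says that the
am-AMM has a competitive equilibrium, and that this equilibrium has more
liquidity than a fixed-fee AMM (ff-AMM) with any fee up to the cap.

The original proof has two separate parts. For existence, it maximizes profit
over the fee and applies the intermediate value theorem to the resulting
function of liquidity. For the comparison, it selects the deepest ff-AMM,
constructs a trial rent that attracts the same liquidity, computes the
manager's profit at that rent, and concludes that the equilibrium rent is
higher.

In this paper, we reverse the order of operations: we solve for liquidity
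first and maximize over the fee second. Rent is a transfer, so it cancels when
the payoffs of the manager and the LPs are added. At a given fee, the sum is
the payoff of an ff-AMM with a smaller arbitrage loss, and so it vanishes at a
larger liquidity level. The am-AMM equilibrium is the largest such level.
The same lemma thus serves both designs, and the comparison between them takes
one line.

\paraheader{Related literature.}
The mechanism, the model, and the theorem are due to \citet{amamm}, and theirs
is the only earlier proof that we know. They build on the analysis of arbitrage
losses by \citet{lvr} and \citet{fees}, and on the auction of first trading
rights proposed by \citet{mcamm}. Our Lemma~\ref{lem:root} is their argument for
the fixed-fee equilibrium, with the cost left as a parameter.

Exchanging the root of a maximum for a maximum of roots is a classical device.
In fractional programming, it is the observation of \citet{jagannathan} and
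\citet{dinkelbach} that, for $D>0$, one has $\max_x\{N(x)-qD(x)\}=0$ exactly
when $q=\max_x N(x)/D(x)$. Our contribution is to apply this device to the
am-AMM, and we prove everything that we use. The economics recalls the bidding
for a monopoly franchise described by \citet{demsetz}. In other AMM models,
\citet{macrapis} show that rebating arbitrage losses raises equilibrium
deposits, and \citet{campbell} study the fixed fee that maximizes pool value
under competitive entry.

\section{Auction Design}

We need only the two-stage form of the mechanism. First, candidates bid a rent
$R$ per unit time. The winner becomes the manager, picks a fee in
$[0,f_{\max}]$, and keeps the fee revenue. Second, LPs observe the rent and
supply liquidity $L$. Because its own fees return to it, the manager can
profit from price gaps that are too small for other traders. Larger gaps may
still leak value to outside arbitrageurs. As in the original theorem, entry
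and exit are frictionless.

\section{Theory}

We recall the model of \citet{amamm}. A constant product pool with liquidity
$L>0$ is worth $V(L)=2\sqrt{P}L$, where $P>0$ is the price of the risky asset.
The risk-free rate is $r>0$ and the fee cap is $f_{\max}>0$. All flows are
expected rates per unit time.

\paraheader{Noise traders.}
At fee $f$, noise traders generate volume $H_0(f,L)V(L)$.

\begin{assumption}[Noise trader demand]\label{as:noise}
$H_0$ is continuous on $[0,f_{\max}]\times(0,\infty)$, decreasing in $f$, and
strictly decreasing in $L$. For each $f$, it tends to $\infty$ as $L\to0$ and
to $0$ as $L\to\infty$.
\end{assumption}

\paraheader{Arbitrageur profits.}
An ff-AMM with fee $f$ loses $\AP(f)V(L)$ to arbitrageurs.

\begin{assumption}[Arbitrageur profits]\label{as:profit}
$\AP$ is nonnegative, continuous, and decreasing on $[0,f_{\max}]$.
\end{assumption}

\subsection{Fixed-Fee AMM Model}

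After the cost of capital, the LPs of an ff-AMM earn
\[
  \PFF(f,L)=\bigl(fH_0(f,L)-\AP(f)-r\bigr)V(L).
\]
An equilibrium is a level $L>0$ at which this is zero. The following lemma
locates it for an arbitrary cost $c$ per unit of pool value. Here $\sgn$ takes
the values $-1$, $0$, and $1$.

\begin{lemma}[Break-even liquidity]\label{lem:root}
Under Assumption~\ref{as:noise}, for each $f\in[0,f_{\max}]$ and $c>0$ there is
a unique number $\ell(f,c)\ge0$ such that
\[
  \sgn\bigl(fH_0(f,L)-c\bigr)=\sgn\bigl(\ell(f,c)-L\bigr)
  \qquad\text{for all } L>0.
\]
It is positive exactly when $f>0$.
\end{lemma}

For $f>0$, the ff-AMM therefore has the unique equilibrium
\[
  \Lff(f)=\ell\bigl(f,\AP(f)+r\bigr).
\]
At $f=0$, the same formula gives $\Lff(0)=0$: a pool without revenue attracts
no capital.\footnote{Lemma~1 of \citet{amamm} asserts a positive equilibrium
at $f=0$ as well. None exists, since $\PFF(0,L)<0$ for all $L>0$. This does not
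affect their theorem.}

\subsection{Auction-Managed AMM Model}

\paraheader{Arbitrageur excess.}
The LPs of an am-AMM bear the zero-fee arbitrage loss $\AP(0)V(L)$. Outside
arbitrageurs take $\AEx(f)V(L)$ of it, and the manager takes the rest.

\begin{assumption}[Arbitrageur excess]\label{as:excess}
$\AEx$ is nonnegative, continuous, and decreasing on $[0,f_{\max}]$. Moreover,
$\AEx(f)\le\AP(f)$, with strict inequality for $f>0$.\footnote{\citet{amamm}
leave implicit that $f_{\max}>0$ and that the arbitrage profits $\AP$ and
$\AEx$ are nonnegative. Their proofs use these facts too.}
\end{assumption}

\paraheader{Equilibrium.}
The manager and the LPs earn, respectively,
\begin{align*}
  \PMGR(R,L)&=\max_{f\in[0,f_{\max}]}
     \bigl\{fH_0(f,L)+\AP(0)-\AEx(f)\bigr\}V(L)-R,\\
  \PLP(R,L)&=R-\bigl(\AP(0)+r\bigr)V(L).
\end{align*}
A \emph{competitive equilibrium} is a pair $(R,L)$, with $L>0$, at which both
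payoffs vanish. Its \emph{equilibrium fees} are the fees that attain the
manager's maximum. In parallel with $\Lff$, define
\[
  \Lam(f)=\ell\bigl(f,\AEx(f)+r\bigr).
\]

\begin{theorem}[am-AMM equilibrium]\label{th:main}
Under Assumptions~\ref{as:noise}--\ref{as:excess}, the am-AMM has exactly one
competitive equilibrium, namely
\[
  L^*=\max_{f\in[0,f_{\max}]}\Lam(f),\qquad
  R^*=\bigl(\AP(0)+r\bigr)V(L^*).
\]
The set of equilibrium fees is
\[
  \argmax_{f\in[0,f_{\max}]}\bigl\{fH_0(f,L^*)-\AEx(f)\bigr\}
  =\argmax_{f\in[0,f_{\max}]}\Lam(f),
\]
and $L^*>\Lff(f)$ for every $f\in[0,f_{\max}]$.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Theorem~\ref{th:main} contains
Theorem~1 of \citet{amamm}, whose conclusions are existence, the first
description of the fees, and the strict inequality. Their statement writes the
range of fixed fees as $f\ge0$, but their model defines $\Lff$ only on
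$[0,f_{\max}]$, and their proof treats that range. Section~\ref{sec:example}
shows that fees above the cap cannot be included.

Uniqueness and the two formulas involving $\Lam$ come at no extra cost. The
formulas say that, in equilibrium, a manager who maximizes its own profit picks
a fee that supports as much liquidity as possible.

\section{A Closed Form for Equilibrium Liquidity}\label{sec:example}

Take the noise trader volume $c_0L^{\alpha}e^{-c_1f}$ from Example~1 of
\citet{amamm}, where $c_0,c_1>0$ and $0<\alpha<1$. Dividing by $V(L)$ and
solving $fH_0(f,L)=c$ gives
\[
  \ell(f,c)=\left(\frac{c_0fe^{-c_1f}}{2\sqrt{P}\,c}\right)^{1/(1-\alpha)}.
\]
By Theorem~\ref{th:main}, the equilibrium fees are the maximizers of
$fe^{-c_1f}/(\AEx(f)+r)$. For each $f\in(0,f_{\max}]$, the gain over the
ff-AMM satisfies
\[
  \frac{L^*}{\Lff(f)}\ \ge\ \frac{\Lam(f)}{\Lff(f)}
  =\left(\frac{\AP(f)+r}{\AEx(f)+r}\right)^{1/(1-\alpha)}.
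\]

This example also explains the role of the cap. Let $\AP(f)=e^{-f}$ and
$\AEx(f)=e^{-2f}$ for all $f\ge0$. As $f_{\max}\to0$,
\[
  L^*\le\left(\frac{c_0f_{\max}}{2\sqrt{P}\,r}\right)^{1/(1-\alpha)}\to0,
\]
while an uncapped ff-AMM with a given positive fee keeps the same positive
liquidity. So the comparison can fail if only the am-AMM is capped.

\section{Discussion}

\paraheader{Advantages.}
Our proof applies the intermediate value theorem once and compactness once.
It dispenses with the following steps of the original argument:
\begin{enumerate}
\item continuity in $L$ of the profit maximized over fees, and the exchange of
  that maximum with the limit $L\to\infty$;
\item a second application of the intermediate value theorem, to that function;
\item existence of a deepest ff-AMM, and positivity of its fee;
\item the trial rent, the calculation of the manager's profit there, and the
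  passage from a positive profit to a higher equilibrium rent.
\end{enumerate}
It also uses fewer hypotheses. Monotonicity in the fee and continuity of $\AP$
play no part, and $H_0$ need only be continuous in each variable separately.
The fee interval can be replaced, for both designs, by any compact subset that
contains a positive fee, such as a finite grid.

\paraheader{Drawbacks.}
We inherit the scope of the original model. Equilibrium means zero profit, and
noise trader demand depends only on the fee and the liquidity. The proof says
nothing about the dynamics of the onchain auction, withdrawal fees, or sandwich
attacks.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
If $f>0$, then $L\mapsto fH_0(f,L)-c$ decreases strictly and continuously from
$\infty$ to $-c$, and $\ell(f,c)$ is its root. If $f=0$, this function is
always negative, and $\ell(0,c)=0$.
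\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $S(f,L)=fH_0(f,L)-\AEx(f)-r$. By Lemma~\ref{lem:root}, for all $L>0$,
\begin{equation}\label{eq:sign}
  \sgn S(f,L)=\sgn\bigl(\Lam(f)-L\bigr).
\end{equation}

Put $L^*=\sup_f\Lam(f)\in(0,\infty]$. For $0<L<L^*$, the sets
$\{f:\Lam(f)\ge L\}=\{f:S(f,L)\ge0\}$ are nonempty, nested, and closed in
$[0,f_{\max}]$. By compactness they have a common point, and $\Lam$ equals
$L^*$ there. So $L^*$ is finite and attained.

The two payoffs sum to $V(L)\max_fS(f,L)$. Hence $(R,L)$ is an equilibrium
exactly when $R=(\AP(0)+r)V(L)$ and $\max_fS(f,L)=0$. By \eqref{eq:sign},
\[
  \max_fS(f,L)=0\iff\max_f\Lam(f)=L,
\]
and in that case the same fees attain both maxima. This proves existence,
uniqueness, and the description of the fees.

Finally, for $f>0$ we have $S(f,\Lff(f))=\AP(f)-\AEx(f)>0$, so
\eqref{eq:sign} gives $\Lff(f)<\Lam(f)\le L^*$. For $f=0$ we have
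$\Lff(0)=0<L^*$.
\end{proof}

\end{document}
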